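# A Direct Averaging Proof of the 0.707 Limit for the Learning Rate in Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**
Osei Bonsu (2024, Theorem 4) states that an equilibrium learning rate for Q-learning tends to $1/\sqrt2\approx0.707$ when the set T of episode lengths is homeomorphic to the set R of rewards. With "homeomorphic" in its ordinary sense the statement is false, so it cannot be proved at that strength. The same paper, however, describes its homeomorphism as spreading the points uniformly over $[0,1]$. With this property as a hypothesis, we prove the limit in two lines. We also determine the limit for uncorrelated random rewards.

## 1 - Introduction

Q-learning (Watkins & Dayan, 1992) moves each action value a fraction α of the way towards a newly observed target:

$$Q(s,a)\leftarrow Q(s,a)+\alpha\big[R_{t+1}+\gamma\max_{a'}Q(s',a')-Q(s,a)\big].$$

Osei Bonsu (2024), called the source below, chooses α so that $\alpha^2$ equals the average reward over N episodes. Its main result, Theorem 4, says that this α approaches 0.707 if T and R are homeomorphic. The argument uses a limiting homeomorphism, supported by two corollaries and two lemmas. It then identifies α with the cosine of the angle θ between the vector T and the bisector of T and R. Its last step observes that θ is at most $45^\circ$, which gives only $\alpha\ge1/\sqrt2$. We know of no later proof or correction.

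Our tools are classical. Averaging over uniformly distributed points goes back to Weyl (1916), and integrating the empirical distribution function is the idea behind Koksma's inequality (see Kuipers & Niederreiter, 1974, Chapter 2). The argument along the squares in Section 5 is due to Rajchman (see Chung, 2001, Theorem 5.1.2). We prove the cases we need. Our contribution is the correction of the statement and the application of these tools to it.

Theorems 1 and 2 show that the printed hypothesis is insufficient, and Theorem 3 treats random rewards. Theorem 4 is the corrected main theorem. Its proof needs only Section 2 and uses no lemma from the source.

## 2 - Key Definitions

1. Episode Lengths (T):
   - Episode $i$ has $T_i\ge1$ steps. The letter T denotes both the vector $(T_1,\dots,T_N)$ and its set of entries.

2. Episode Rewards (R):
   - Step $t$ of episode $i$ has normalized reward $R_{i,t}\in[0,1]$. The episode reward is $R_i=\frac1{T_i}\sum_{t=1}^{T_i}R_{i,t}$, and R is the corresponding vector or set.
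   - The source writes normalized rewards as $(r_t-r_{t-1})/r_t$ with $r_t>0$. Every sequence $\rho_t\in[0,1)$ has this form: take $r_0=1$ and $r_t=r_{t-1}/(1-\rho_t)$.

3. Equilibrium Learning Rate:
   - Following equation (4) of the source, $\alpha_N\ge0$ is defined by
   $$\alpha_N^2=m_N:=\frac1N\sum_{i=1}^NR_i.\tag{1}$$

4. Rescaling Map:
   - For $T_1<\dots<T_N$, the map that the source's Theorem 3 proposes as the homeomorphism from T to R is
   $$f_N(t)=\frac{t-T_1}{T_N-T_1}.$$
   Since this map depends on N, we allow the rewards to depend on N, except in Section 5.

5. Uniform Spreading:
   - For each N, take N points of $[0,1]$ and let $F_N(x)$ be the fraction that are at most $x$. The points are *uniformly spread* if $F_N(x)\to x$ for every $x\in(0,1)$.
   - In proving its Corollary 1, the source asserts that the points $f_N(T_i)$ are distributed uniformly. Theorem 1(b) shows that this has to be assumed.

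## 3 - Theorem 1: A homeomorphism between T and R does not determine the limit

*(a) For each $c\in[0,1)$ there is a run in which T and R are homeomorphic, for every finite N and for the whole run, and $\alpha_N\to c$.*

*(b) It is possible that $f_N$ is a homeomorphism from T onto R, that R becomes dense in $[0,1]$, and that $\alpha_N\to1/\sqrt3$.*

Proof:
In both examples every step of episode $i$ pays $R_i$, whatever action is taken.

(a) We perturb the source's own observation that a constant reward $c^2$ gives $\alpha=c$. Let $T_i=i$ and
$$R_i=c^2+\frac{1-c^2}{i+1}\in(0,1).$$
The $R_i$ decrease strictly, so each is isolated in R. Thus $T_i\mapsto R_i$ is a bijection between discrete spaces, and hence a homeomorphism. Since $R_i\to c^2$, also $m_N\to c^2$.

(b) For $N\ge2$ let $T_i=i^2$ and $R_i=f_N(T_i)=(i^2-1)/(N^2-1)$. The map $f_N$ is an affine bijection from T onto R. The rewards run from 0 to 1 with gaps at most $(2N-1)/(N^2-1)\to0$. However,
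$$\alpha_N^2=\frac{(N+1)(2N+1)/6-1}{N^2-1}=\frac{2N+5}{6(N+1)}\longrightarrow\frac13.$$
Q.E.D.

If rewards strictly below 1 are wanted in (b), multiplying them by $1-1/N$ preserves the density and the limit. One could also read the source's hypothesis as a homeomorphism between T and all of $[0,1]$. That hypothesis never holds, because T is countable.

## 4 - Theorem 2: The bisector equation does not repair the statement

Let $\varphi$ be the angle between the vectors T and R, so that $\theta=\varphi/2$. Equation (5) of the source posits
$$m_N=\cos^2\theta=\frac{1+\cos\varphi}{2}.\tag{2}$$

*There are homeomorphic T and R, with R becoming dense in $[0,1]$, such that (2) holds and $\alpha_N\ge\sqrt3/2$ for every $N\ge2$.*

Proof:
Let $T_i=i$, $x_i=i/(N+1)$ and $R_i=x_i^{\,p}$. At $p=0$ we have $m_N=1>\cos^2\theta$, since T and R are not parallel. At $p=1$ we have $m_N=\frac12<1=\cos^2\theta$. By continuity, (2) holds for some $p=p_N\in(0,1)$.

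For this exponent both sets have N points, so they are homeomorphic. Since $x_i\le R_i\le1$,
$$\cos\varphi=\frac{x\cdot R}{\|x\|\,\|R\|}\ge\frac{\|x\|}{\sqrt N}\ge\frac1N\sum_{i=1}^Nx_i=\frac12 .$$
Equation (2) now gives $\alpha_N^2\ge3/4$.

For density, suppose that $p_N\to0$ along a subsequence. For each $\delta\in(0,1)$ we have $R_i\ge\delta^{p_N}\to1$ whenever $x_i\ge\delta$. Hence the averages of $R_i$, $R_i^2$, $x_iR_i$ and $x_i^2$ tend to $1$, $1$, $\frac12$ and $\frac13$. Then $m_N\to1$ and $\cos\varphi\to\sqrt3/2$, contradicting (2).

So $\inf_Np_N>0$. By concavity of $x^{p_N}$, the gaps in $0,R_1,\dots,R_N,1$ are at most $(N+1)^{-p_N}\to0$. Q.E.D.

## 5 - A Model for the Simulation Experiment

### 5.1 - Theorem 3: Uncorrelated rewards of mean μ give the limit $\sqrt\mu$

*If $R_1,R_2,\ldots\in[0,1]$ are pairwise uncorrelated with common mean μ, then $\alpha_N\to\sqrt\mu$ almost surely.*

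Proof:
The cross terms vanish, so $\mathbb E(m_N-\mu)^2\le1/N$. Therefore $\sum_k(m_{k^2}-\mu)^2$ has finite expectation. It is thus almost surely finite, and $m_{k^2}\to\mu$ almost surely.

For $k^2\le N<(k+1)^2$, the rewards after the first $k^2$ carry total weight $(N-k^2)/N\le2/k$ in $m_N$. All rewards lie in $[0,1]$, so $|m_N-m_{k^2}|\le2/k$. Hence $\alpha_N^2=m_N\to\mu$ almost surely. Q.E.D.

### 5.2 - Discussion of Results

The hypothesis holds when the step rewards are independent with mean μ and the episode lengths are fixed. By conditioning, it also holds for random lengths independent of those rewards. Step rewards drawn uniformly from $[0,1]$ therefore give the limit $1/\sqrt2$.

The source does not state its reward distribution, and we have run no new experiment. Its figures are consistent with uniform draws, for which $m_N$ has standard deviation $1/\sqrt{12N}$ when all $T_i=1$. This is about 0.029 at $N=100$ and 0.00029 at $N=983047$. The maxima reported at those values of N, with $T_i=1$, exceed $\frac12$ by about 0.065 and 0.00052.

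## 6 - Theorem 4: Under uniform spreading, α converges to $1/\sqrt2$

*If the episode rewards are uniformly spread, then $\alpha_N\to1/\sqrt2$. In particular, this holds when $f_N$ maps T onto R and the points $f_N(T_i)$ are uniformly spread.*

Proof:
Average the identity $R_i=\int_0^1\mathbf 1\{R_i>x\}\,dx$ over $i$. By (1) and bounded convergence,
$$\alpha_N^2=\int_0^1\big(1-F_N(x)\big)\,dx\longrightarrow\int_0^1(1-x)\,dx=\frac12.\tag{3}$$
Q.E.D.

## 7 - Stability Analysis

The same identity controls approximate equilibria. Suppose that $a\ge0$ and $|a^2-m_N|\le\varepsilon$. The equality in (3) holds for all rewards in $[0,1]$, so
$$\Big|a-\frac1{\sqrt2}\Big|=\frac{|a^2-\frac12|}{a+1/\sqrt2}\le\sqrt2\left(\varepsilon+\int_0^1|F_N(x)-x|\,dx\right).\tag{4}$$
Theorem 4 therefore remains true when (1) holds only up to an error tending to zero.

If the source's "uniformly" is taken to mean evenly spaced, no limit is needed. In that case $R_i=(i-1)/(N-1)$ and $R_i+R_{N+1-i}=1$, so $\alpha_N=1/\sqrt2$ exactly for every $N\ge2$.

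## 8 - Conclusions

The source's main theorem is false under its printed hypothesis, even when density and the bisector equation are added. It is true under the uniformity that the source attributes to its homeomorphism. The proof is then the single computation (3), with no topology or angles.

By (1), the limit is $1/\sqrt2$ exactly when the average reward tends to $\frac12$. The constant thus reflects the reward distribution. These results concern only the rate defined by (1), and do not show that it is optimal for Q-learning.

**Conflicts of Interest**
None to declare.
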